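# Exact learning thresholds of Dense Associative Memories under full replica symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense Associative Memories trained on noisy examples have been analysed within the replica-symmetric (RS) ansatz and at one step of replica symmetry breaking (RSB). We determine, with no ansatz, how RSB affects their retrieval region when the dataset is large. For unsupervised learning we obtain the exact number of examples needed for retrieval, in terms of one Gaussian integral. For supervised learning we prove that no amount of RSB takes the maximal load above its RS value. The two agree at small dataset entropy. At large entropy RSB strictly lowers the maximal load, and at any positive entropy the loss is exponential in the interaction order as that order grows. In the ground-state limit the effect has the opposite sign: the true capacity is strictly larger than the RS one. It nevertheless stays strictly below the tip of the RS phase diagram. For unsupervised learning, and for supervised learning at small entropy, the re-entrance of the retrieval boundary is therefore a property of the network and not an artefact of replica symmetry.

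## 1 Introduction

The solution of Hopfield's network [1] by Amit, Gutfreund and Sompolinsky [2] turned storage capacity into a problem about spin glasses. The same holds for networks with $P$-body Hebbian couplings, or Dense Associative Memories (DAM), in which $N$ neurons store of order $N^{P-1}$ patterns [3, 4, 5]. If the couplings are built from noisy examples of unknown archetypes, one can also ask how many examples are needed before an archetype can be retrieved. The RS answer, with and without a teacher, is given in [6, 7].

Albanese, Alessandrelli, Annibale and Barra [8], following [9], asked how RSB changes this answer. Their numerical solution of the one-step equations suggests that the learning threshold is unchanged, that the capacity grows slightly, and that the low-noise re-entrance of the retrieval boundary disappears. The view that the re-entrance is a defect of the RS ansatz goes back to the pairwise model [10] and is still current [11].

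These are questions about a spinodal, that is, about the derivative of a constrained free energy. Guerra's bounds order free energies and not their derivatives, and the Parisi measure is not known explicitly. We settle the questions by inequalities that hold for all Parisi measures at once. In the large-dataset regime, with $M$ examples of quality $r$ per archetype and load $\gamma$, we prove the following.

* Unsupervised retrieval is possible exactly when $\gamma<\gamma_P$ and $M$ asymptotically exceeds $\frac{\gamma}{\gamma_P-\gamma}\frac{1-r^{2P}}{r^{2P}}$, for an explicit constant $\gamma_P$ (Theorem 1).
* The maximal supervised load never exceeds its RS value (Theorem 3). It equals that value for small dataset entropy and is strictly smaller for large entropy (Theorem 4).
* The ground-state capacity lies strictly between the RS ground-state capacity and the maximal RS load (Theorems 2 and 4).

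The closest earlier work concerns the Gaussian $P$-spin glass with a ferromagnetic bias [12, 13]. Replica and cavity calculations there place the intersection of the spinodal with the Nishimori line at the dynamical temperature [14], and this is the origin of the constant $\gamma_P$; see [15] for dense networks on the Nishimori line. Re-entrant spinodals were found non-rigorously in [14] and, for spherical spins, in [16]. Nishimori's gauge inequality [17] constrains the *equilibrium* boundary, which is a different line. Re-entrance of that line near the triple point was derived with replicas in [18] and proved with computer assistance in [19]. The gauge argument does not address metastable states, and the class averages of supervised learning are not binary, so they cannot be gauged away. Rigorous results for Hebbian couplings include energy barriers at small load [5], the spin-glass transition of the dense model [20], and the free energy of the pairwise model [21, 22].

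Several of our tools are borrowed. The reduction to Gaussian noise uses Lindeberg's method, as in [23], followed by a Legendre duality like that of [24]. The Cauchy–Schwarz step in Theorem 1 is the one that underlies the optimality of Bayesian message passing [25]. The shape property of the Parisi equation in Lemma 4 follows Lopatto [26]. The main new step is Lemma 6, which shows that the response of a neuron under any RSB scheme is outperformed by a hyperbolic tangent.

Section 2 treats the unsupervised network and sets up the common tools. Section 3 treats the supervised network, and Section 4 discusses the scope of the results. Appendix A studies the stability of the RS solution, and Appendix B contains the longer proofs.

## 2 'Unsupervised' dense associative memories

We define the model in Section 2.1, express its retrieval region through Parisi's formula in Section 2.2, and compute the threshold in Section 2.3. Throughout, $P\ge4$ is even, $Z,Z'$ are independent standard Gaussians, and $T_b(y)=\tanh(by)$.

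### 2.1 Model and definitions

The archetypes $\xi^1,\dots,\xi^K\in\{-1,1\}^N$ have independent uniform entries. Given them, the examples $\eta^{\mu,a}\in\{-1,1\}^N$, $a\le M$, have independent entries with mean $r\xi_i^\mu$, where $0<r\le1$. As in [8], put

$$\rho=\frac{1-r^2}{Mr^2},\qquad \rho_P=\frac{1-r^{2P}}{Mr^{2P}},\qquad \mathcal R=r^2(1+\rho).$$

The parameter $\rho$ is called the dataset entropy. Products of vectors are taken entrywise, and

$$E_P(y)=\frac{P!}{N^P}\sum_{i_1<\dots<i_P}y_{i_1}\cdots y_{i_P}.$$

**Definition 1.** The unsupervised Hamiltonian, and the partition function of a set $A\subset\{-1,1\}^N$, are

$$\mathcal H(\sigma)=-\frac{N}{2M\mathcal R^{P/2}}\sum_{\mu,a}E_P(\eta^{\mu,a}\sigma),\qquad \mathcal Z(A)=\sum_{\sigma\in A}e^{-\beta\mathcal H(\sigma)}.$$

Our $\beta$ is the $\beta'$ of [8].

**Definition 2.** We let $N\to\infty$ with $K/N^{P-1}\to2\gamma/P!$, where $\gamma>0$. In the unsupervised large-dataset regime, $M\to\infty$, $M\le N^{1/4}$, and $r$ may vary, provided $\rho_P$ has a finite limit, again denoted by $\rho_P$. We set

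$$x^\mu=\xi^\mu,\qquad n_\mu(\sigma)=\frac1N\sum_i x_i^\mu\sigma_i,\qquad \gamma_e=\gamma(1+\rho_P),\qquad \kappa=\beta\sqrt{\gamma_e/2}.$$

**Definition 3.** Let $\mathcal D(a,\varepsilon)=\{\sigma:n_1>a,\ \max_{\mu\ge2}|n_\mu|\le\varepsilon\}$. The network *retrieves* at $(\gamma,\beta)$ if there is $a>0$ such that, for every sufficiently small $\varepsilon>0$ and some $c=c(\varepsilon)>0$,

$$\mathcal Z\big(\mathcal D(a,2\varepsilon)\setminus\mathcal D(a+\varepsilon,\varepsilon)\big)<e^{-cN}\,\mathcal Z\big(\mathcal D(a+\varepsilon,\varepsilon)\big)$$

with probability tending to one.

In words, a state aligned with one archetype is enclosed by an extensive free-energy barrier, in the direction of that archetype and of all the others. This is a finite-volume version of the locally stable retrieval state of [2, 3, 8].

**Remark 1.** The load is multiplied by $1+\rho_P$, whereas [8] has $(1+\sqrt{\rho_P})^2$. The noise due to the archetypes and the sampling noise are uncorrelated, so their variances add; see (B.2).

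### 2.2 Full-RSB analysis via Parisi's formula

Let $x$ have the limiting law of the entries $x^\mu_i$. For now this is the uniform law on $\{-1,1\}$. In view of Section 3 we use only that $x$ is symmetric and sub-Gaussian, with $\mathbb Ex^2=1$.

Put $\zeta(t)=\kappa^2t^P$. For a probability measure $\pi$ on $[0,1]$ with distribution function $\theta(t)=\pi([0,t])$, let $\Phi$ solve

$$\Phi_t+\tfrac12\zeta''(t)\big(\Phi_{zz}+\theta(t)\Phi_z^2\big)=0,\qquad \Phi(1,z)=\ln2\cosh z,$$

and put

$$\mathcal P(h;\pi)=\mathbb E\,\Phi(0,hx)-\tfrac12\int_0^1t\,\zeta''(t)\theta(t)\,dt .$$

Write $U=\Phi_z$. Let $X$ solve $dX_t=\zeta''\theta\,U(t,X_t)\,dt+\sqrt{\zeta''}\,dB_t$ with $X_0=hx$, where $B$ is an independent Brownian motion. Set

$$\Gamma(t)=\mathbb E\,U(t,X_t)^2,\qquad \chi(t)=\mathbb E\,U_z(t,X_t).$$

We use three known facts.

**(F1)** ([27, Ch. 14].) Let $H_N$ be a centred Gaussian process with covariance $N(\sigma\cdot\sigma'/N)^P$, and let the $x_i$ be independent copies of $x$. Then, in probability,

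$$\frac1N\ln\sum_\sigma e^{\kappa H_N(\sigma)+h\sum_ix_i\sigma_i}\to\mathcal P(h):=\min_\pi\mathcal P(h;\pi).$$

A minimizer is called a Parisi measure.

**(F2)** ([28, 29].) The function $U(t,\cdot)$ is odd, $|U|<1$ and $0<U_z\le1$. It and its $z$-derivatives are bounded and continuous, and converge uniformly when $\pi$ converges weakly. The process $U(t,X_t)$ is a martingale, and $U_z(t,X_t)$ has drift $-\zeta''\theta U_z^2$. In particular $\Gamma'=\zeta''\,\mathbb EU_z(t,X_t)^2$ and $\chi'=-\theta\Gamma'$.

**(F3)** ([29, 30, 31].) The map $\pi\mapsto\mathcal P(h;\pi)$ is convex. Its derivative towards $\pi_1$ is $\frac12\int\mathcal G\,d(\pi_1-\pi)$, where

$$\mathcal G(q)=\int_q^1\zeta''(t)\big(\Gamma(t)-t\big)\,dt .$$

These statements hold for each value of the field and can be averaged over $x$. Hence $\pi$ is a Parisi measure if and only if it is supported on the minimizers of $\mathcal G$.

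The convex function $\mathcal P$ is touched from above at $h$ by the smooth function $\mathcal P(\cdot\,;\pi)$, where $\pi$ is a Parisi measure. It is therefore differentiable, with

$$n(h):=\mathcal P'(h)=\mathbb E[x\,U(0,hx)].$$

By convexity, $n$ is jointly continuous in $(\kappa,h)$. For $h>0$ we have $0<n(h)\le h$ and $n(h)<\mathbb E|x|$. Also $n(h)\to\mathbb E|x|$ as $h\to\infty$, since $\mathcal P(h)\ge h\,\mathbb E|x|$. Define

$$\Lambda(\kappa,h)=\frac{\kappa^2P^2\,n(h)^{2P-2}}{2h^2},\qquad \gamma_c(\kappa)=\max_{h>0}\Lambda(\kappa,h),\qquad\gamma_{\max}=\sup_{\kappa>0}\gamma_c(\kappa).$$

The maximum over $h$ exists because

$$\Lambda(\kappa,h)\le\tfrac12\kappa^2P^2\min(h^{2P-4},h^{-2}).\tag{2.1}$$

**Proposition 1.** *The network retrieves at $(\gamma,\beta)$ if and only if $\gamma_e<\gamma_c(\kappa)$. It retrieves at some noise level if and only if $\gamma_e<\gamma_{\max}$.*

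The proof rests on the next lemma, which is proved in Appendix B.1. Let

$$S(n)=\inf_{h\in\mathbb R}\big(\mathcal P(h)-hn\big),\qquad F(n)=\tfrac\beta2n^P+S(n).$$

The function $S$ is concave and continuous for $|n|\le\mathbb E|x|$, and equals $-\infty$ elsewhere.

**Lemma 1.** *There are $c_0,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $I$ be an interval whose interior meets $(-\mathbb E|x|,\mathbb E|x|)$. Then, with errors tending to zero in probability,*

$$\frac1N\ln\mathcal Z\Big(n_1\in I,\ \max_{\mu\ge2}|n_\mu|\le\varepsilon\Big)=\sup_IF+o(1),$$

$$\frac1N\ln\mathcal Z\Big(n_1\in I,\ \varepsilon<\max_{\mu\ge2}|n_\mu|\le2\varepsilon\Big)\le\sup_IF-c_0\varepsilon^2+o(1).$$

*Proof of Proposition 1.* Since $\beta^2=2\kappa^2/\gamma_e$, the inequality $\gamma_e<\gamma_c(\kappa)$ says that $\frac\beta2Pn(h)^{P-1}>h$ for some $h>0$.

Suppose this holds, and put $n_0=n(h)$. We have $S(a)\le S(n_0)+h(n_0-a)$, so $F(a)<F(n_0)$ for $a$ slightly below $n_0$. For small $\varepsilon$ it follows that

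$$\sup_{(a,a+\varepsilon]}F<\sup_{(a+\varepsilon,\infty)}F=\sup_{(a,\infty)}F .$$

The two estimates of Lemma 1 now give retrieval.

Suppose it fails. Every $n\in(0,\mathbb E|x|)$ equals $n(h)$ for some $h>0$. Wherever $S$ is differentiable, $F'(n)=\frac\beta2Pn^{P-1}-h\le0$. As $F$ is locally Lipschitz, it is nonincreasing on this interval, and Lemma 1 excludes every $a<\mathbb E|x|$. For $a\ge\mathbb E|x|$ the set $\mathcal D(a+\varepsilon,\varepsilon)$ is empty with high probability. ∎

We next rewrite $\Lambda$ as the performance of an estimator. For $s>0$ let $Y=\sqrt s\,x+Z$ and $u_*(y)=\mathbb E[x\mid Y=y]$. With norms taken in $L^2$ of the law of $Y$, define

$$Q_s(u)=\frac{(\mathbb E[x\,u(Y)])^2}{\mathbb E\,u(Y)^2}=\|u_*\|^2-\min_{c\in\mathbb R}\|u_*-cu\|^2,\qquad L(s,u)=\frac P{2s}\,Q_s(u)^{P-1}.\tag{2.2}$$

**Lemma 2.** *Let $h>0$ and let $\pi$ be a Parisi measure. Then $q=\min\operatorname{supp}\pi$ lies in $(0,1)$. Put $b=\sqrt{\zeta'(q)}$, $s=h^2/b^2$ and $u(y)=U(q,by)$.*

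*(a) We have $q=\mathbb E\,u(Y)^2$, $n(h)=\mathbb E[x\,u(Y)]$ and $\Lambda(\kappa,h)=L(s,u)$.*

*(b) We have $\chi(0)=\chi(q)=\int_0^1\theta(t)\,dt\le\sqrt{2\ln2}/\kappa$.*

*(c) If $u=T_{b'}$ for some $b'>0$, then $b'=b$ and $\pi=\delta_q$.*

*Proof.* Since $\Gamma(0)>0$ and $\Gamma(1)<1$, neither endpoint minimizes $\mathcal G$. By (F3), the support lies in $(0,1)$, and $\Gamma(t)=t$ on it.

(a) There is no drift before time $q$, so $(x,X_q)$ has the law of $(x,bY)$. The first identity is $\Gamma(q)=q$, and the second is the martingale property. For the third, substitute $\kappa^2=b^2/(Pq^{P-1})$ and $h^2=sb^2$.

(b) Integrate $\chi'=-\theta\Gamma'$ by parts, using $\chi(1)=1-\Gamma(1)$ and $\Gamma(t)=t$ on the support. This gives

$$\chi(t)+\theta(t)\big(\Gamma(t)-t\big)=\int_t^1\theta ,$$

and hence both equalities. Now keep $\pi$ fixed and differentiate the Parisi equation in $\kappa$. The result is a linear equation with the generator of $X$ and source $\kappa^{-1}\zeta''(U_z+\theta U^2)$. Therefore

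$$\partial_\kappa\mathcal P(h;\pi)=\frac1\kappa\int_0^1\zeta''\big(\chi+\theta\Gamma-t\theta\big)\,dt=\kappa\int_0^1Pt^{P-1}\theta(t)\,dt\ge\kappa\int_0^1\theta ,$$

where the last step uses that $\theta$ is nondecreasing. By the touching argument used for $n(h)$, the left side equals $\partial_\kappa\mathcal P(h)$. This is at most $\sqrt{2\ln2}$, because $\mathbb E\max H_N\le N\sqrt{2\ln2}$.

(c) We have $1-U(q,z)=\mathbb E[1-\tanh X_1\mid X_q=z]$, and $X_1-z$ is a Gaussian variable plus a bounded one. So $1-U(q,z)$ lies between two positive multiples of $e^{-2z}$ as $z\to\infty$. This forces $b'=b$, that is, $U(q,\cdot)=\tanh$. Then $\chi(q)=1-q$, and (b) gives $\theta=1$ on $[q,1]$. ∎

The RS self-consistency equations are the identities in (a) with $u=T_b$, together with $h=\frac\beta2Pn^{P-1}$. Each pair $(s,b)$ solves them for exactly one $(\gamma_e,\beta)$, with

$$q=\mathbb E\,T_b(Y)^2,\qquad h=b\sqrt s,\qquad\kappa^2=\frac{b^2}{Pq^{P-1}},\qquad\gamma_e=L(s,T_b).\tag{2.3}$$

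The RS predictions for the maximal load and for the ground-state capacity are thus

$$\gamma^{\rm RS}_{\max}=\sup_{s,b>0}L(s,T_b),\qquad\gamma_0^{\rm RS}=\sup_{s>0}L(s,\operatorname{sign}).$$

A pair $(s,b)$ attaining $\gamma^{\rm RS}_{\max}$ is called *optimal*.

### 2.3 Results

Define

$$\psi(s)=\mathbb E\tanh^2(s+\sqrt sZ),\qquad\gamma_P=\frac P2\max_{s>0}\frac{\psi(s)^{P-1}}s .$$

**Theorem 1.** *For $x$ uniform on $\{-1,1\}$ we have $\gamma_{\max}=\gamma_{\max}^{\rm RS}=\gamma_P$, and $\gamma_c(\kappa)=\gamma_P$ exactly when $\kappa=(2\gamma_P)^{-1/2}$. Hence, in the large-dataset regime, the unsupervised network retrieves at some noise level if and only if*

$$\gamma(1+\rho_P)<\gamma_P .$$

*Equivalently, $\gamma<\gamma_P$ and $\lim M_\otimes/M<1$, where*

$$M_\otimes=\frac{\gamma}{\gamma_P-\gamma}\cdot\frac{1-r^{2P}}{r^{2P}}.\tag{2.4}$$

To show that $\gamma_P$ is attained we need a test for replica symmetry.

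**Lemma 3.** *Given $(s,b)$, define $q,h,\kappa$ by (2.3), and let*

$$\Psi(\tau)=e^{-\tau/2}\,\mathbb E\left[\frac{\cosh(bY+\sqrt\tau Z')}{\cosh(bY)}\tanh^2(bY+\sqrt\tau Z')\right].$$

*If $(\Psi(\tau)/q)^{P-1}\le1+\tau/b^2$ for $0\le\tau\le\zeta'(1)-b^2$, then $\delta_q$ is a Parisi measure at $(\kappa,h)$, and $\Lambda(\kappa,h)=L(s,T_b)$.*

*Proof.* Take $\pi=\delta_q$. For $t\ge q$ we have $U(t,\cdot)=\tanh$, and Girsanov's theorem gives $\Gamma(t)=\Psi(\zeta'(t)-b^2)$. Since $\zeta'(t)/b^2=(t/q)^{P-1}$, the hypothesis says that $\Gamma(t)\le t$ on $[q,1]$. As $\Gamma(q)=q$, it also gives $\Gamma'(q)\le1$.

On $[0,q]$ the process $U_z(t,X_t)$ is a martingale, so $\Gamma'$ is nondecreasing. Hence $\Gamma(t)\ge t$ there. Thus $q$ minimizes $\mathcal G$, and (F3) and Lemma 2(a) apply. ∎

*Proof of Theorem 1.* Here $u_*=T_{\sqrt s}$ and $\|u_*\|^2=\psi(s)$. By (2.2), $Q_s(u)\le\psi(s)$, with equality only if $u$ is a multiple of $T_{\sqrt s}$. So $\gamma^{\rm RS}_{\max}=\gamma_P$, and Lemma 2(a) gives $\Lambda\le\gamma_P$.

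Suppose $\Lambda(\kappa,h)=\gamma_P$. Then $s$ maximizes $\psi^{P-1}/s$, and $u=T_{\sqrt s}$ because $u(\infty)=1$. Lemma 2 gives $b^2=s$ and $q=\psi(s)$, whence $\kappa^2=s/(P\psi(s)^{P-1})=1/(2\gamma_P)$.

Conversely, take a maximizing $s$ and $b=\sqrt s$. The law of $bY$ has density $e^{-s/2}\cosh z$ with respect to $\mathcal N(0,s)$, so $\Psi(\tau)=\psi(s+\tau)$. The hypothesis of Lemma 3 then follows from the maximality of $s$. The remaining assertions follow from Proposition 1. ∎

#### 2.3.1 Limiting case: $\beta\to\infty$

At fixed $\kappa$ the learning threshold is (2.4) with $\gamma_c(\kappa)$ in place of $\gamma_P$. The ground-state limit is $\kappa\to\infty$.

**Theorem 2.** *For the unsupervised network,*

$$\frac P2\max_{s>0}\frac{\operatorname{erf}(\sqrt{s/2})^{2P-2}}{s}=\gamma_0^{\rm RS}<\liminf_{\kappa\to\infty}\gamma_c(\kappa)\le\limsup_{\kappa\to\infty}\gamma_c(\kappa)<\gamma_P .$$

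*In particular, there is an interval of loads at which the network retrieves at some finite $\beta$ and fails to retrieve at all sufficiently large $\beta$.*

This is the case $\rho=0$ of Theorem 4(i), which is proved in Section 3.3. Thus RSB leaves the learning threshold unchanged at the best noise level, strictly lowers it in the ground state, and does not remove the re-entrance.

## 3 'Supervised' dense associative memories

A teacher groups the examples, and the network stores the class averages. Their entries are not binary, so the optimal estimator $u_*$ is no longer a hyperbolic tangent and the proof of Theorem 1 is no longer sharp. Section 3.2 supplies the replacement, and Section 3.3 draws the consequences.

### 3.1 Model and definitions

**Definition 4.** The supervised Hamiltonian is

$$\mathcal H(\sigma)=-\frac N2\sum_\mu E_P(x^\mu\sigma),\qquad x^\mu=\frac1{M\sqrt{\mathcal R}}\sum_a\eta^{\mu,a}.$$

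We put $\gamma_e=\gamma$, and define $n_\mu$, $\kappa$ and retrieval as before. Up to normalization, $n_1$ is the example magnetization of [8]. In the supervised large-dataset regime, $M\to\infty$ and $\rho$ has a finite limit, again denoted by $\rho$.

The entries of $x^\mu$ are independent and symmetric, have variance one, and are uniformly sub-Gaussian because $M\mathcal R\ge1$. They converge in law to

$$x=\frac{\xi+\sqrt\rho\,G}{\sqrt{1+\rho}},\tag{3.1}$$

where $\xi$ is a uniform sign and $G$ is an independent standard Gaussian. Lemma 1 is proved for both protocols, so all of Section 2.2 applies. The network can learn exactly when $\gamma<\gamma_{\max}(\rho)$, while the RS theory predicts the boundary $\gamma=\gamma^{\rm RS}_{\max}(\rho)$.

If $p_Y$ is the density of $Y$, then $\sqrt s\,u_*(y)=y+(\ln p_Y)'(y)$. With $\omega=1+s\rho/(1+\rho)$, this gives

$$u_*(y)=c_1y+c_2\tanh(c_3y),\qquad c_1=\frac{\rho\sqrt s}{(1+\rho)\omega},\quad c_2=\frac1{\omega\sqrt{1+\rho}},\quad c_3=\sqrt s\,c_2 .\tag{3.2}$$

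This function is strictly concave on $[0,\infty)$ and has slope at most $\sqrt s$. Hence, uniformly in $\rho$ and $u$,

$$Q_s(u)\le\min\big(1,s(1+s)\big).\tag{3.3}$$

### 3.2 Full-RSB analysis via comparison of responses

**Theorem 3.** *For every $\rho\ge0$ we have $\gamma_{\max}\le\gamma^{\rm RS}_{\max}$. If $\Lambda(\kappa,h)=\gamma_{\max}^{\rm RS}$, then the Parisi measure at $(\kappa,h)$ is a point mass, and the associated pair $(s,b)$ is optimal.*

We need some terminology. A *profile* with *generator* $g$ is an odd, continuous, nondecreasing function $f$, with $c=\sup f\in(0,\infty]$, such that

$$f'=g(f^2)\quad\text{wherever }|f|<c,$$

where $g$ is continuous and positive on $[0,c^2)$. The profiles $aT_b$ have affine generators. Let $\mathcal C$ be the class of profiles with supremum $1$ whose generator is concave and nonincreasing. For $u\in\mathcal C$ and $d=u'(0)$ we have $d(1-w)\le g(w)\le d$, so

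$$\tanh(dy)\le u(y)\le dy\qquad(y\ge0).\tag{3.4}$$

The idea of the proof is that RSB makes the generator concave, whereas $u_*$ has a convex generator. Some hyperbolic tangent then lies between the two functions. This is a use of generalized convexity in the sense of Beckenbach [32].

**Lemma 4.** *For every $\pi$ and $t$, the function $U(t,\cdot)$ belongs to $\mathcal C$. Moreover, for $z\ge0$,*

$$U(t,z)\ge U^0(t,z):=\mathbb E\tanh\big(z+\sqrt{\zeta'(1)-\zeta'(t)}\,Z\big).\tag{3.5}$$

The proof is in Appendix B.2. We claim no priority for this lemma. The magnetization coordinate, the method and the monotonicity of $g$ are in [26]. The concavity of $g$ strengthens inequality (S1) there, and to our recollection it appears in an earlier version of that work.

**Lemma 5.** *Let $f_1,f_2$ be profiles, with $f_1$ strictly increasing and $g_1-g_2$ convex on the common domain. Suppose they agree at $y_1$ and $y_2$, where $0\le y_1<y_2$. If $y_1=0$, suppose also that $f_1'(0)\le f_2'(0)$. Then $f_1\le f_2$ on $[y_1,y_2]$, and $f_1\ge f_2$ on the rest of $[0,\infty)$.*

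*Proof.* Put $p_j=f_1(y_j)$ and

$$\Delta(p)=\int_0^p\Big(\frac1{g_2(t^2)}-\frac1{g_1(t^2)}\Big)dt .$$

This is the first point at which $f_2$ reaches the level $p$, minus the corresponding point for $f_1$. So $\Delta(0)=\Delta(p_1)=0$ and $\Delta(p_2)\le0$, with equality if $p_2<\sup f_2$. The derivative $\Delta'(p)$ has the sign of $(g_1-g_2)(p^2)$.

If $y_1>0$, let $t_1\in(0,p_1)$ be a zero of $\Delta'$. If $y_1=0$, put $t_1=0$, where $\Delta'\le0$ by hypothesis. By the mean value theorem, $\Delta'(t_2)\le0$ for some $t_2\in(p_1,p_2)$. By convexity, $\Delta$ is nondecreasing up to $t_1$, then nonincreasing on an interval containing $[t_1,t_2]$, and nondecreasing afterwards. Thus $\Delta\ge0$ on $[0,p_1]$ and $\Delta\le0$ on $[p_1,p_2]$. This proves the claim on $[0,y_2]$.

If $p_2=\sup f_2$, the claim beyond $y_2$ is trivial. Otherwise $t_2$ can be taken to be a zero of $\Delta'$. Convexity then gives $\Delta'\ge0$ beyond $t_2$, so $\Delta\ge0$ beyond $p_2$. ∎

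**Lemma 6.** *Let $x$ have the law (3.1) and let $s>0$. Let $u$ belong to $\mathcal C$, or be the identity, or be the sign function. Unless $u$ is itself of the form $T_b$, there is $b>0$ with $Q_s(u)<Q_s(T_b)$.*

*Proof.* For $\rho=0$ this follows from (2.2), so let $\rho>0$.

We first check that $u_*$ has a convex generator. Put $t=\tanh^2(c_3y)$. By (3.2), $u_*'=c_1+c_2c_3(1-t)$, while $u_*^2$ is a power series in $t$ with nonnegative coefficients. So $t$ is a concave function of $u_*^2$, and $u_*'$ is a convex function of $u_*^2$.

Let $f=cu$ be the orthogonal projection of $u_*$ on the span of $u$. Then $c>0$.

*The case $u\in\mathcal C$.* The function $u_*-f$ is orthogonal to $f$ and is positive for large $y$. It is therefore negative on some maximal interval $(y_1,y_2)$, with $0\le y_1<y_2<\infty$. Put $p_j=u_*(y_j)=f(y_j)$. We choose $v=aT_b$ as follows.

* If $y_1>0$, require $v(y_j)=p_j$ for $j=1,2$. This is possible because strict concavity gives $1<p_2/p_1<y_2/y_1$, and $T_b(y_2)/T_b(y_1)$ takes every value in that range.
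* If $y_1=0$, require $v'(0)=u_*'(0)$ and $v(y_2)=p_2$. This is possible because $0<p_2<u_*'(0)y_2$. In this case $v'(0)\le f'(0)$.

The generators of $u_*$, $v$ and $f$ are convex, affine and concave respectively. Lemma 5, applied to $(u_*,v)$ and to $(v,f)$, gives

$$u_*\le v\le f\ \text{ on }[y_1,y_2],\qquad u_*\ge v\ge f\ \text{ elsewhere on }[0,\infty).$$

Hence $\|u_*-v\|<\|u_*-f\|$ unless $f=v$, and (2.2) concludes this case.

*The case $u(y)=y$.* The function $u_*(y)-cy$ changes sign once on $(0,\infty)$, from positive to negative, at some $y_0$. By orthogonality,

$$\mathbb E[(u_*(Y)-cY)Y^3]=\mathbb E[(u_*(Y)-cY)\,Y\,(Y^2-y_0^2)]<0 .$$

Since $cT_b(y)/b=cy-cb^2y^3/3+O(b^4|y|^5)$, this function is closer to $u_*$ than $cy$ is, for small $b$.

*The case $u=\operatorname{sign}$.* As $b\to\infty$, the bound $|u_*(y)|\le\sqrt s|y|$ gives $\mathbb E[xT_b(Y)]=\mathbb E[x\operatorname{sign}Y]-O(b^{-2})$. On the other hand, $\mathbb ET_b(Y)^2\le1-c'/b$ for some $c'>0$. So any large $b$ works. ∎

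*Proof of Theorem 3.* The class $\mathcal C$ is invariant under dilation of the argument. By Lemma 4, the function $u$ of Lemma 2 therefore lies in $\mathcal C$. Lemma 6 gives $\Lambda(\kappa,h)=L(s,u)\le\gamma_{\max}^{\rm RS}$. Equality forces $u$ to be a hyperbolic tangent, and then Lemma 2(c) applies. ∎

**Remark 2.** The inequality uses optimality of $\pi$ only through the equations for $n$ and for the smallest overlap. It therefore also bounds the load of every solution of the $k$-step equations with pattern law (3.1), whatever values are assigned to the breaking parameters.

### 3.3 Limiting cases: $\beta\to\infty$, $\rho\to0$, $\rho\to\infty$ and $P\to\infty$

**Theorem 4.** *Let $x$ have the law (3.1).*

*(i) For every $\rho\ge0$,*

$$\gamma_0^{\rm RS}<\liminf_{\kappa\to\infty}\gamma_c(\kappa)\le\limsup_{\kappa\to\infty}\gamma_c(\kappa)<\gamma^{\rm RS}_{\max}.$$

*(ii) There is $\rho_-(P)>0$ such that $\gamma_{\max}=\gamma^{\rm RS}_{\max}$ for $\rho\le\rho_-(P)$. In this range the retrieval boundary is re-entrant, as in Theorem 2.*

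*(iii) There is $\rho_+(P)<\infty$ such that $\gamma_{\max}<\gamma^{\rm RS}_{\max}$ for $\rho\ge\rho_+(P)$.*

*(iv) We always have $\gamma^{\rm RS}_{\max}\ge1/(2e)$, whereas for fixed $\rho>0$,*

$$\lim_{P\to\infty}\frac1P\ln\gamma_{\max}=2\ln\mathbb E|x|<0 .$$

We first record a compactness statement.

**Lemma 7.** *Let $\rho_k\to\rho<\infty$, $s_k>0$ and $u_k\in\mathcal C$. Suppose that $\liminf L(s_k,u_k)\ge\gamma^{\rm RS}_{\max}(\rho)$, where the $k$-th term is computed at entropy $\rho_k$. Then, along a subsequence, $s_k\to s$ and $u_k\to T_b$ locally uniformly, for a pair $(s,b)$ that is optimal at $\rho$. In particular, optimal pairs exist.*

*Proof.* By (3.3), the $s_k$ stay in a compact subset of $(0,\infty)$. Pass to a subsequence with $s_k\to s$ and $d_k=u_k'(0)\to d\in[0,\infty]$.

By (3.4), $u_k/d_k$ tends to the identity if $d=0$, and $u_k$ tends to the sign function if $d=\infty$. Otherwise a subsequence of the generators converges locally uniformly on $[0,1)$, and $u_k$ converges locally uniformly to a member of $\mathcal C$. In each case, dominated convergence shows that the limit $u$ satisfies $L(s,u)\ge\gamma^{\rm RS}_{\max}(\rho)$. By Lemma 6, $u=T_b$ for some $b$. ∎

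*Proof of Theorem 4.* (i) The first inequality is proved in Appendix B.3. Suppose that the last one fails, so that $\Lambda(\kappa_k,h_k)\to\gamma^{\rm RS}_{\max}$ for some $\kappa_k\to\infty$. Let $q_k,s_k,u_k$ be given by Lemma 2. By Lemma 7 we may assume that $u_k\to T_b$ and $s_k\to s$. Then $q_k\to q=\mathbb ET_b(Y)^2\in(0,1)$. Passing to the limit in (3.5) gives

$$\tanh(by)\ge\mathbb E\operatorname{sign}\Big(\sqrt{q^{P-1}}\,y+\sqrt{1-q^{P-1}}\,Z\Big)\qquad(y>0).$$

The right side approaches $1$ at a Gaussian rate, and the left side only at an exponential rate. This is a contradiction.

(ii) Appendix A.2 shows that, for small $\rho$, every optimal pair passes the test of Lemma 3. This gives the equality. Re-entrance follows from (i).

(iii) For every $\rho$, letting $b\to0$ gives $Q_s(T_b)\to s/(1+s)$. Hence

$$\gamma_{\max}^{\rm RS}\ge\sup_{s>0}\frac P{2s}\Big(\frac s{1+s}\Big)^{P-1}\ge\frac1{2e},\tag{3.6}$$

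where the last step takes $s=P-1$.

Suppose $\gamma_{\max}=\gamma^{\rm RS}_{\max}$ at some $\rho$. By (i) and (2.1), the continuous function $\Lambda$ attains its supremum. Theorem 3 and Lemma 2(b) then give an optimal pair whose parameters (2.3) satisfy

$$\kappa(1-q)\le\sqrt{2\ln2}.\tag{3.7}$$

Suppose that this happens along a sequence $\rho_k\to\infty$. By (3.3) and (3.6) we may assume that $s_k\to s\in(0,\infty)$ and $b_k\to b\in[0,\infty]$. In the limit $x$ is Gaussian and $u_*$ is linear. If $b>0$, then $Q_{s_k}(T_{b_k})$ has a limit strictly below $s/(1+s)$, which contradicts (3.6). So $b_k\to0$. Then $q_k\le b_k^2(1+s_k)\to0$ and $\kappa_k^2=b_k^2/(Pq_k^{P-1})\to\infty$. This contradicts (3.7).

(iv) The first assertion is (3.6). For $\rho>0$ the density $p$ of $x$ is a symmetric mixture of two Gaussians, so $\int_y^\infty tp(t)\,dt\le C_\rho\,p(y)$ for all $y$. Integration by parts and Lemma 2(b) give

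$$n(h)=\mathbb E[xU(0,hx)]\le C_\rho\,h\,\chi(0)\le C_\rho\sqrt{2\ln2}\;h/\kappa .$$

Use this bound for two of the factors $n(h)$ in $\Lambda$, and $n(h)\le\mathbb E|x|$ for the others. We obtain

$$\gamma_{\max}\le C_\rho^2\,(\ln2)\,P^2\,(\mathbb E|x|)^{2P-4}.$$

Conversely, (i) gives $\gamma_{\max}\ge L(s,\operatorname{sign})$ for each $s$, and $Q_s(\operatorname{sign})\to(\mathbb E|x|)^2$ as $s\to\infty$. Finally $\mathbb E|x|<1$, because $|x|$ is not constant. ∎

## 4 Conclusions and outlooks

The conclusions of [8] can now be made precise. At the best noise level, the learning threshold is unaffected by RSB in the unsupervised network and in the supervised network at small entropy. The gain in storage is real in the ground-state limit, but it never lifts the maximal load above its RS value. In the regimes just named, it also does not remove the re-entrance. For noisy supervised data the RS theory is too optimistic, although its optimal solution passes the de Almeida–Thouless (AT) test (Proposition 2).

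The results concern free-energy barriers around a single archetype. They do not describe mixture states or the time needed to find an archetype from a random start. We have not treated the unsupervised network at fixed $M$, where single examples compete with the archetype. The constants $\rho_\pm(P)$ are not explicit, and we do not know whether a single critical entropy separates the two supervised regimes. Evenness of $P$ is used only to quote (F1); every other step holds for $P\ge3$.

## A Stability of the RS solution

### A.1 The AT condition at the optimal pair

**Proposition 2.** *For every $\rho\ge0$, each optimal pair satisfies*

$$(P-1)\,b^2\,\mathbb E\operatorname{sech}^4(bY)\le q .\tag{A.1}$$

*Proof.* We have $Q:=Q_s(T_b)=\max_a\mathbb E[2xv-v^2]$, where $v=aT_b$ and all functions are evaluated at $Y$. Take the maximizing $a>0$. Stationarity in $a$, $b$ and $s$ gives

$$\mathbb E[(x-v)v]=0,\qquad\mathbb E[(x-v)Yv']=0,\qquad(P-1)\,s\,\partial_sQ=Q=\mathbb Ev^2 .$$

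Using $\sqrt s\,x=Y-Z$ and integrating by parts in $Z$,

$$s\,\partial_sQ=\mathbb E[(x-v)v'\sqrt s\,x]=\mathbb E\,v'^2-\mathbb E[(x-v)v''].$$

So (A.1) follows once $\mathbb E[(x-v)v'']\le0$. Since $v''=2ab^2(T_b^3-T_b)$, we must show that $\mathbb E[(u_*-v)T_b^3]\le0$.

If $\rho=0$, then $v=u_*$. If $\rho>0$, then as in Lemma 6 there is a maximal interval $(y_1,y_2)\subset(0,\infty)$ on which $u_*<v$. By Lemma 5, $u_*\ge v$ on the rest of $[0,\infty)$. Now $by\,(1-T_b^2)=T_b\,\varphi(T_b^2)$, where

$$\varphi(w)=(1-w)\frac{\operatorname{artanh}\sqrt w}{\sqrt w}=1-\sum_{k\ge1}\frac{2w^k}{4k^2-1}$$

is concave and strictly decreasing. Let $\alpha-\lambda w$, with $\lambda>0$, be its chord through $T_b(y_1)^2$ and $T_b(y_2)^2$. The functions $(u_*-v)T_b$ and $\varphi(T_b^2)-\alpha+\lambda T_b^2$ have a nonpositive product everywhere. By the first two stationarity conditions, the expectation of that product is $\lambda\,\mathbb E[(u_*-v)T_b^3]$. ∎

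### A.2 Global stability at small dataset entropy

We first show that $t\mapsto\ln\psi(e^t)$ has a strictly negative second derivative. From $\psi(s)=1-e^{-s/2}\mathbb E\operatorname{sech}(\sqrt sZ)$ we get $\psi'(s)=e^{-s/2}\mathbb E\operatorname{sech}^3(\sqrt sZ)$. Thus

$$f(t):=e^t\psi'(e^t)=e^{t-e^t/2}\;\mathbb E\operatorname{sech}^3\big(e^{t/2+\ln|Z|}\big).$$

Both $y\mapsto\operatorname{sech}(e^y)$ and the density of $\ln|Z|$ are log-concave. Convolution preserves log-concavity [33], so $f'/f$ is strictly decreasing. Therefore

$$f(t)=\int_{-\infty}^tf'>\frac{f'(t)}{f(t)}\int_{-\infty}^tf=\frac{f'(t)}{f(t)}\,\psi(e^t),$$

which is the claim. Consequently $\ell(s)=(P-1)\ln\psi(s)-\ln s$ has a unique maximizer $s_P$, and $\ell''(s_P)<0$. The only optimal pair at $\rho=0$ is $(s_P,\sqrt{s_P})$.

Let $\rho_k\to0$, with optimal pairs $(s_k,b_k)$. Their loads are at least that of the fixed pair $(s_P,\sqrt{s_P})$, which tends to $\gamma_P$. Lemma 7 gives $(s_k,b_k)\to(s_P,\sqrt{s_P})$. In particular, the ranges of $\tau$ in Lemma 3 lie in one bounded interval $[0,\tau_1]$. Put

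$$J_k(\tau)=(P-1)\ln\frac{\Psi_k(\tau)}{q_k}-\ln\Big(1+\frac\tau{b_k^2}\Big).$$

The derivatives $\Psi'$ and $\Psi''$ are obtained by replacing $\tanh^2$ in the definition of $\Psi$ with $\operatorname{sech}^4$ and with $4\operatorname{sech}^4-6\operatorname{sech}^6$. They are jointly continuous in $(\rho,s,b,\tau)$. So $J_k\to J$ in $C^2[0,\tau_1]$, where $J(\tau)=\ell(s_P+\tau)-\ell(s_P)$.

Choose $\tau_0>0$ with $J''<0$ on $[0,\tau_0]$. For large $k$, the function $J_k$ is concave there. It vanishes at $0$, and $J_k'(0)\le0$ by (A.1), so $J_k\le0$ on $[0,\tau_0]$. On $[\tau_0,\tau_1]$ we have $J<0$, hence $J_k<0$ for large $k$. This is the hypothesis of Lemma 3. ∎

## B Proofs

### B.1 Proof of Lemma 1

We treat both protocols. Let $V_\mu(\sigma)$ be the contribution of class $\mu$ to $-\beta\mathcal H(\sigma)$. For $y\in\mathbb R^N$ with mean $\bar y$ and Euclidean norm $|y|$, Newton's identities and the bound $|\sum_iy_i^k|\le|y|^k$ for $k\ge2$ give

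$$|E_P(y)-\bar y^P|\le C\sum_{j=0}^{P-2}|\bar y|^j\big(|y|/N\big)^{P-j}.\tag{B.1}$$

In the unsupervised regime $Mr^{2P}$ is bounded below. Hence $Mr^P\to\infty$, $\rho\to0$ and $r^{-P}\le CN^{1/8}$. There we write $e_a=N^{-1}(\eta^{\mu,a}-r\xi^\mu)\cdot\sigma$.

*Signal.* We claim that $V_1/N-\frac\beta2n_1^P\to0$ in probability, uniformly in $\sigma$. In the supervised case this is immediate from (B.1). In the unsupervised case,

$$\frac{V_1}N=\frac{\beta}{2(1+\rho)^{P/2}}\cdot\frac1M\sum_a\Big(n_1+\frac{e_a}r\Big)^P+O\Big(\frac{r^{-P}}N\Big).$$

The Gram matrix of the vectors $(\eta^{1,a}-r\xi^1)/\sqrt N$ differs from $(1-r^2)\mathrm{Id}$ by $O(M/\sqrt N)$ in expected Frobenius norm. So, with high probability, $\sum_ae_a^2\le2$ for all $\sigma$. Then $M^{-1}\sum_a|e_a/r|^P\le C/(Mr^P)\to0$, and Hölder's inequality proves the claim.

*Moments of the noise.* The law of a class is invariant under flipping all its entries at one site. So distinct couplings are centred and uncorrelated, and

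$$\mathbb EV_\mu(\sigma)=0,\qquad\mathbb EV_\mu(\sigma)V_\mu(\sigma')=\frac{\beta^2P!\,\upsilon}{4N^{P-2}}\,E_P(\sigma\sigma').\tag{B.2}$$

Here $\upsilon=1$ in the supervised case. In the unsupervised case,

$$\upsilon=\frac{M^{-1}+(1-M^{-1})r^{2P}}{\mathcal R^P}=\frac{1+\rho_P}{(1+\rho)^P}.$$

Summed over $\mu\ge2$, the covariance is $N\big(\kappa^2(\sigma\cdot\sigma'/N)^P+o(1)\big)$, uniformly in $\sigma,\sigma'$. By (B.1) and sub-Gaussianity, we also have $\|V_\mu(\sigma)\|_{L^6}\le CN^{1/8}N^{1-P/2}$.

*Truncation.* For $\delta\in\{0,c_0\varepsilon^2\}$ and $\mu\ge2$, put

$$W_\mu=V_\mu\,\mathbf 1\{|n_\mu|\le2\varepsilon,\ |x^\mu|^2\le2N\}+\delta N\,\mathbf 1\{|n_\mu|>\varepsilon\}.$$

For each $\sigma$, we have $W_\mu=V_\mu$ outside an event of exponentially small probability. So their means and covariances agree up to exponentially small errors, and $W_\mu$ obeys the same $L^6$ bound. By (B.1),

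$$|W_\mu|\le C+(C\varepsilon^{P-2}+c_0)\,Nn_\mu^2+\frac{C}{Mr^P}\sum_aN|e_a|^P,$$

where the last term is present only in the unsupervised case.

Given $\xi^\mu$, the $e_a$ are independent and bounded by $2$, and the $\sqrt Ne_a$ are uniformly sub-Gaussian. Hence $\mathbb E[e^{tN|e_a|^P}\mid\xi^\mu]\le1+CtN^{1-P/2}$ for small $t>0$. Since $Mr^P\to\infty$, the last term contributes a factor at most $\exp(Cr^{-P}N^{1-P/2})\to1$ to $\mathbb Ee^{4|W_\mu|}$. As $\sqrt Nn_\mu$ is sub-Gaussian too, we can fix $c_0,\varepsilon_0$ so small that $\mathbb Ee^{4|W_\mu|}\le C$. By the Cauchy–Schwarz inequality,

$$K\sup_\sigma\mathbb E\big[|W_\mu|^3e^{2|W_\mu|}\big]\le CN^{3/8+2-P/2}=o(N).\tag{B.3}$$

*Gaussian replacement.* For any probability average $\langle\cdot\rangle$ over configurations, Taylor's formula gives

$$\Big|\ln\langle e^W\rangle-\langle W\rangle-\tfrac12\big(\langle W^2\rangle-\langle W\rangle^2\big)\Big|\le C\langle|W|^3e^{|W|}\rangle\langle e^{|W|}\rangle\le C\langle|W|^3e^{2|W|}\rangle .$$

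Condition on the first class, and let $\mathcal Z_\delta=\sum_{\sigma:n_1\in I}\exp(V_1+\sum_{\mu\ge2}W_\mu)$. Replace the $W_\mu$, one at a time, by independent centred Gaussian processes with covariance (B.2). These satisfy (B.3) as well. At each step, apply the last display to the Gibbs average with class $\mu$ removed, which is independent of that class. The total change in $\mathbb E\ln\mathcal Z_\delta$ is $o(N)$.

Moreover $|\ln\langle e^W\rangle|\le\langle|W|e^{|W|}\rangle$. The Efron–Stein inequality therefore bounds the conditional variance of $\ln\mathcal Z_\delta$ by $CK\sup_\sigma\mathbb E[W_\mu^2e^{2|W_\mu|}]=O(N)$. Gaussian interpolation and concentration now give, for both values of $\delta$,

$$\frac1N\ln\mathcal Z_\delta=\frac1N\ln\sum_{\sigma:n_1\in I}e^{\frac\beta2Nn_1^P+\kappa H_N(\sigma)}+o(1).$$

*Legendre transform.* The scaled logarithmic Laplace transform of $\sum_\sigma e^{\kappa H_N(\sigma)}\delta_{n_1(\sigma)}$ converges to $\mathcal P(h)$ by (F1). The dependence of the law of $x_i^1$ on $N$ is harmless: these entries can be coupled to copies of $x$ with $L^1$ error tending to zero. Along subsequences the convergence is almost sure for all $h$, by convexity. Since $\mathcal P$ is differentiable, the Gärtner–Ellis theorem and Varadhan's lemma give $N^{-1}\ln\mathcal Z_\delta\to\sup_IF$ in probability.

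*Removing the truncation.* The part of $\mathcal Z_0$ where $\max_{\mu\ge2}|n_\mu|>\varepsilon$ is at most $e^{-c_0\varepsilon^2N}\mathcal Z_{c_0\varepsilon^2}$. Its exponential rate is thus at most $\sup_IF-c_0\varepsilon^2$, and the remaining part has rate $\sup_IF$. With high probability $|x^\mu|^2\le2N$ for all $\mu$. On that event, the weights in $\mathcal Z_0$ are the true Boltzmann weights wherever $\max_{\mu\ge2}|n_\mu|\le2\varepsilon$. ∎

### B.2 Proof of Lemma 4

Let $\Phi^0$ be the solution with $\theta=0$, so that $U^0=\Phi^0_z$. Duhamel's formula reads

$$\Phi(t,z)=\Phi^0(t,z)+\frac12\int_t^1\zeta''(t')\theta(t')\,\mathbb E\,U\big(t',z+\sqrt{\zeta'(t')-\zeta'(t)}\,Z\big)^2dt'.\tag{B.4}$$

The function $U(t',\cdot)^2$ is even and nondecreasing on $[0,\infty)$, and Gaussian convolution preserves this property. Differentiating in $z$ gives (3.5), and with it $U(t,\infty)=1$. So $U(t,\cdot)$ is a profile.

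By (F2), it suffices to prove that its generator is concave and nonincreasing when $\pi$ has finite support. Use the time $\tau=\zeta'(1)-\zeta'(t)$. Then $\Phi_\tau=\frac12(\Phi_{zz}+\theta\Phi_z^2)$, where $\theta\in[0,1]$ is piecewise constant and nonincreasing in $\tau$. Write $U_z=g(\tau,U^2)$.

*Regularity.* We claim that, on each closed interval of constancy of $\theta$, the function $g$ is smooth for $w\in[0,1]$, with $g(\tau,1)=0$. On $[0,1)$ this holds because $U_z$ is a smooth even function of $U$.

For $w=1$, write $\Phi=z+c(\tau)+\Xi(\tau,y)$ with $y=e^{-2z}$ and $\Xi(0,y)=\ln(1+y)$. On an interval of constancy starting at $\tau_0$, the Cole–Hopf formula becomes

$$\Xi(\tau_0+\tau,y)=\frac1\theta\ln\mathbb E\exp\Big(\theta\,\Xi\big(\tau_0,ye^{-2\theta\tau-2\sqrt\tau Z}\big)\Big),$$

read as a plain expectation if $\theta=0$. By induction over the intervals:

* $\Xi$ is smooth for $y\ge0$, with derivatives of polynomial growth;
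* $0\le\Xi\le C+\ln(1+y)$;
* $\Xi(\tau,0)=0$ and $\Xi_y(\tau,0)>0$.

Now $U=1-2y\Xi_y$ and $U_z=-2y\,\partial_yU$ are smooth in $y$, and $\partial_y(U^2)\ne0$ at $y=0$. The claim follows.

*Maximum principle.* Let $\mathcal L=\partial_\tau-\frac12\partial_z^2-\theta U\partial_z$. Then $\mathcal L(U^2)=-U_z^2$ and $\mathcal LU_z=\theta U_z^2$. The chain rule gives

$$g_\tau=g^2\big(\theta+g_w+2wg_{ww}\big).$$

Put $k=g_w+\theta$ and $j=g_{ww}$. Differentiating in $w$,

$$k_\tau=2wg^2k_{ww}+(3g^2+4wgg_w)k_w+2gg_wk,$$

$$j_\tau=2wg^2j_{ww}+(5g^2+8wgg_w)j_w+\tilde c\,j+2g_w^2k,$$

where $\tilde c=\partial_w(3g^2+4wgg_w)+2gg_w+2gk$ is bounded.

In both equations the diffusion coefficient vanishes at $w=0$ and $w=1$. The drift is positive at $w=0$ and vanishes at $w=1$. So the derivative terms are nonpositive at any maximum over $[0,1]$, and the maximum principle applies without boundary conditions.

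Initially $g=1-w$, so $k\le0$ and $j=0$. The first equation preserves $k\le0$. The source $2g_w^2k$ in the second is then nonpositive, so $j\le0$ is preserved too. At a jump of $\theta$, the function $k$ decreases and $j$ is unchanged. Hence $g_w\le-\theta\le0$ and $g_{ww}\le0$ at all times. ∎

### B.3 Proof of the first inequality in Theorem 4(i)

This argument uses only the assumptions on $x$ made in Section 2.2. Since $Q_s(\operatorname{sign})\le\min(1,s)$, the value $\gamma_0^{\rm RS}$ is attained at some $s_0$. Put $\lambda=\sqrt{Ps_0}$ and $h=\kappa\lambda$. Let

$$\mathcal P^0=\mathbb E\ln2\cosh(hx+\kappa\sqrt PZ),\qquad n^0=\mathbb E\big[x\tanh(hx+\kappa\sqrt PZ)\big].$$

Then $\Lambda(\kappa,h)=\frac P{2s_0}n(h)^{2P-2}$, while $\frac P{2s_0}(n^0)^{2P-2}\to\gamma_0^{\rm RS}$ as $\kappa\to\infty$. It suffices to prove, for large $\kappa$, that

$$n(h)-n^0\ge\frac c\kappa\big(\mathcal P^0-\mathcal P(h)\big)\qquad\text{and}\qquad\mathcal P^0-\mathcal P(h)\ge c\kappa .\tag{B.5}$$

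Here and below, positive constants do not depend on $\kappa$.

*The first bound.* Fix a Parisi measure at $h$. Put

$$f_t(z)=1-U(t,\kappa z)^2,\qquad A(t)=\mathbb Ef_t\big(\lambda x+\sqrt{Pt^{P-1}}\,Z\big).$$

By (B.4), with $\partial_\lambda$ taken at fixed $U$,

$$\mathcal P^0-\mathcal P(h)=\frac12\int_0^1\zeta''\theta\,\big(A(t)-1+t\big)\,dt,\qquad n(h)-n^0=-\frac1{2\kappa}\int_0^1\zeta''\theta\,\partial_\lambda A(t)\,dt .$$

By (3.5) and the Cauchy–Schwarz inequality, $1-A(t)\ge(n^0)^2\ge t_1$ for some $t_1>0$. So the first integrand is nonpositive for $t\le t_1$. It remains to show that $-\partial_\lambda A\ge0$ for all $t>0$, and that $-\partial_\lambda A\ge cA$ for $t\ge t_1$.

Write

$$A(t)=\int_0^\infty p(a)\,\big(-f_t'(a)\big)\,da,\qquad p(a)=\mathbb P\big(|\lambda x+\sqrt{Pt^{P-1}}Z|<a\big).$$

If $\phi$ is the density of $\sqrt{Pt^{P-1}}Z$, then

$$-\partial_\lambda p(a)=\mathbb E\Big[|x|\big(\phi(a-\lambda|x|)-\phi(a+\lambda|x|)\big)\Big]\ge0 .$$

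Uniformly in $t\ge t_1$, we have $p(a)\le Ca$ for all $a$, and $-\partial_\lambda p(a)\ge ca$ for $a$ in any fixed bounded interval.

Let $d=\kappa U_z(t,0)$. By (3.5), $d\ge\kappa\,\mathbb E\operatorname{sech}^2(\kappa\sqrt PZ)\ge c$. By Lemma 4 and (3.4),

$$1-d^2z^2\le f_t(z)\le\operatorname{sech}^2(dz).$$

So $A(t)\le C/d$. Also, the measure $-f_t'(a)\,da$ gives mass at least $1/2$ to $[1/(2d),2/d]$. Hence $-\partial_\lambda A(t)\ge c/d\ge c'A(t)$.

*The second bound.* For $t_0\in(0,1)$ and $D>0$, use the trial measure $\frac D\kappa\delta_{t_0}+(1-\frac D\kappa)\delta_1$. Put

$$\varsigma^2=P(1-t_0^{P-1}),\qquad R=\lambda x+\sqrt{Pt_0^{P-1}}\,Z .$$

Let $\mathbb E'$ and $\operatorname{Var}'$ act on $Z'$ only. Since $\ln2\cosh z\le|z|+\ln2$ and $\int_{t_0}^1t\zeta''\,dt\ge t_0\kappa^2\varsigma^2$,

$$\frac{\mathcal P(h)}\kappa\le\frac{\ln2}\kappa+\frac1D\,\mathbb E\ln\mathbb E'e^{D|R+\varsigma Z'|}-\frac D2t_0\varsigma^2 .$$

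Also $\mathcal P^0/\kappa\ge\mathbb E|R+\varsigma Z'|$. Expanding in $D$, uniformly in $R$, we get

$$\frac{\mathcal P^0-\mathcal P(h)}\kappa\ge\frac D2\Big(t_0\varsigma^2-\mathbb E\operatorname{Var}'|R+\varsigma Z'|\Big)-O(D^2)-\frac{\ln2}\kappa .$$

The variance is always at most $\varsigma^2$, and it is at most $(1-c)\varsigma^2$ when $|R|\le\varsigma$. For $t_0$ near $1$, that event has probability at least $c\varsigma$. Since $1-t_0\le\varsigma^2$, the bracket is at least $c'\varsigma^3-\varsigma^4$. Fix $t_0$ so that this is positive, then fix a small $D$, and let $\kappa\to\infty$. This proves (B.5). ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA 79 (1982) 2554.

[2] D. J. Amit, H. Gutfreund, H. Sompolinsky, Phys. Rev. Lett. 55 (1985) 1530.

[3] E. Gardner, *Multiconnected neural network models*, J. Phys. A 20 (1987) 3453.

[4] D. Krotov, J. J. Hopfield, *Dense associative memory for pattern recognition*, NeurIPS 29 (2016).

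[5] C. M. Newman, *Memory capacity in neural network models: rigorous lower bounds*, Neural Networks 1 (1988) 223.

[6] E. Agliari et al., *Dense Hebbian neural networks: a replica symmetric picture of unsupervised learning*, arXiv:2211.14067.

[7] E. Agliari et al., *Dense Hebbian neural networks: a replica symmetric picture of supervised learning*, Physica A (2023).

[8] L. Albanese, A. Alessandrelli, A. Annibale, A. Barra, *Unsupervised and supervised learning by Dense Associative Memory under replica symmetry breaking*, arXiv:2312.09638.

[9] L. Albanese, F. Alemanno, A. Alessandrelli, A. Barra, *Replica symmetry breaking in dense neural networks*, arXiv:2111.12997.

[10] H. Steffan, R. Kühn, *Replica symmetry breaking in attractor neural network models*, Z. Phys. B 95 (1994) 249.

[11] T. Ota, M. Taki, *Phases in a class of associative memories via hidden neurons*, arXiv:2609.10976.

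[12] H. Nishimori, K. Y. M. Wong, Phys. Rev. E 60 (1999) 132.

[13] P. Gillin, H. Nishimori, D. Sherrington, *Multispin Ising spin glasses with ferromagnetic interactions*, J. Phys. A 34 (2001) 2949.

[14] L. Zdeborová, F. Krzakala, *Generalization of the cavity method for adiabatic evolution of Gibbs states*, arXiv:1003.2748.

[15] R. Thériault, D. Tantari, *Dense Hopfield networks in the teacher-student setting*, SciPost Phys. 17 (2024) 040.

[16] Y. Sun et al., *Following states in temperature in the spherical s+p-spin glass model*, arXiv:1204.3734.

[17] H. Nishimori, Prog. Theor. Phys. 66 (1981) 1169.

[18] H. Nishimori, *Reentrance and temperature chaos in the p-spin Ising spin glass*, arXiv:2608.23904.

[19] Y. R. Pei, *Vertical and reentrant ferromagnetic boundaries below the Nishimori point*, arXiv:2609.37479.

[20] A. Bovier, B. Niederhauser, *The spin-glass phase-transition in the Hopfield model with p-spin interactions*, arXiv:cond-mat/0108235.

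[21] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[22] F. Camilli, P. Contucci, E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618.

[23] S. Chatterjee, *A simple invariance theorem*, arXiv:math/0508213.

[24] A. Auffinger, A. El Alaoui, M. Sellke, *On the discontinuous breaking of replica symmetry and shattering in mean-field spin glasses*, arXiv:2506.02238.

[25] M. Celentano, A. Montanari, Y. Wu, *The estimation error of general first order methods*, COLT (2020).

[26] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.

[27] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II, Springer (2011).

[28] A. Auffinger, W.-K. Chen, *On properties of Parisi measures*, Probab. Theory Relat. Fields 161 (2015) 817.

[29] A. Auffinger, W.-K. Chen, *The Parisi formula has a unique minimizer*, Commun. Math. Phys. 335 (2015) 1429.

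[30] W.-K. Chen, *Variational representations for the Parisi functional and the two-dimensional Guerra–Talagrand bound*, Ann. Probab. 45 (2017) 3929.

[31] A. Jagannath, I. Tobasco, *Some properties of the phase diagram for mixed p-spin glasses*, Probab. Theory Relat. Fields 167 (2017) 615.

[32] E. F. Beckenbach, *Generalized convex functions*, Bull. Amer. Math. Soc. 43 (1937) 363.

[33] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973) 335.
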